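# HOW MUCH THE PARTIAL PROXIMAL METHOD OF MULTIPLIERS CAN GAIN OR LOSE

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial proximal method of multipliers of Ibaraki and Fukushima omits the proximal term for variables in which the objective is strongly convex with modulus $\beta$. We compare it, problem by problem, with Rockafellar's method, which keeps that term. Both are run exactly with the same constant parameter $\gamma$. Speed is measured by the number of iterations that halve the distance to the solution set from every starting point. We determine, up to absolute constants, all pairs of halving times that convex programs can produce. For $\beta\gamma\le1$, the omission can save a factor of order $1/(\beta\gamma)$ or cost a factor of order $1/\sqrt{\beta\gamma}$, and no more. In particular, the partial method can be quadratically slower than both the ordinary and the proximal method of multipliers.

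## 1. Introduction

Proximal terms make the subproblems of multiplier methods well posed, but they also hold back the iterates. It is therefore natural to use them only where they are needed. Following Ha [6] and Bertsekas and Tseng [1], Ibaraki and Fukushima [8] applied this idea to the problem

$$\text{minimize } f(x)+g(y)\quad\text{subject to } A_1x+A_2y=b. \tag{1.1}$$

Here $f$ and $g$ are closed proper convex functions on Euclidean spaces, and $g-\frac\beta2|\cdot|^2$ is convex for a given $\beta>0$. We assume throughout that a Kuhn–Tucker point exists.

Their partial proximal method of multipliers (PPMOM) regularizes $x$ but not $y$. In form it lies between the method of multipliers (MOM), which regularizes neither, and the proximal method of multipliers (PMOM) [12], which regularizes both. They proved its convergence. We ask how much it can improve on PMOM for a given problem, and whether it can do worse.

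Let the methods use exact subproblem solutions and the same constant parameter $\gamma$. Let $\tau_{\rm full}$ and $\tau_{\rm part}$ be the halving times of PMOM and PPMOM, defined in Section 2. Put $s=\beta\gamma$ and

$$U(t)=t+\min\Big\{t^2,\frac t{\sqrt s},\frac{\sqrt t}s\Big\},\qquad V(t)=t+\frac1s+\min\Big\{t^2,\frac{\sqrt t}s\Big\}.$$

We prove that every problem (1.1) satisfies

$$\tau_{\rm part}\lesssim U(\tau_{\rm full}),\qquad \tau_{\rm full}\lesssim V(\tau_{\rm part}). \tag{1.2}$$

Conversely, every pair allowed by (1.2) is attained, up to constants, by a small quadratic program. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

For small $s$, write $(\tau_{\rm full},\tau_{\rm part})=(s^{-\alpha_1},s^{-\alpha_2})$. The attainable exponents $(\alpha_1,\alpha_2)$ fill the nonconvex heptagon with vertices

$$(0,0),\ (\tfrac12,1),\ (1,\tfrac32),\ (2,2),\ (\tfrac43,\tfrac23),\ (1,\tfrac12),\ (1,0),$$

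together with the diagonal beyond $(2,2)$. At $(\frac12,1)$, PPMOM is quadratically slower than both MOM and PMOM. The notch at $(1,\frac12)$ is special to convex programming and disappears for general monotone inclusions.

Section 2 fixes the notation, and Section 3 collects the estimates we need. Section 4 proves (1.2) in a form that also covers sublinear convergence. Section 5 constructs the extremal problems. Section 6 exhibits the quadratic slowdown, locally, on a traffic network with five arcs. Earlier work is discussed in Section 7.

## 2. Preliminaries

Write $z=(x,y)$, $F(z)=f(x)+g(y)$, $A=(A_1,A_2)$ and

$$\ell(z,p)=F(z)-\langle p,Az-b\rangle.$$

Multiplying $f,g,A,b$ by $\gamma$ produces a problem with modulus $s$ on which the methods, with parameter $1$, generate the same iterates. Until Section 6 we therefore take $\gamma=1$.

The Kuhn–Tucker points form a closed convex set $X^*\times\{y^*\}\times P^*$. We translate so that $y^*=0$. Put $w=(x,p)$, and let $T$ be the maximal monotone mapping $(\partial_z\ell,-\partial_p\ell)$, with coordinates ordered as $(w,y)$. For $(u,v)\in T(w,y)$ and $(u',v')\in T(w',y')$ we have

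$$\langle u-u',w-w'\rangle+\langle v-v',y-y'\rangle\ge s|y-y'|^2. \tag{2.1}$$

With the notation $\Delta a_k=a_k-a_{k-1}$, the two methods are as follows.

**Algorithm PMOM.** Given $(w_{k-1},y_{k-1})$, solve $(-\Delta w_k,-\Delta y_k)\in T(w_k,y_k)$.

**Algorithm PPMOM.** Given $w_{k-1}$, solve $(-\Delta w_k,0)\in T(w_k,y_k)$.

Each inclusion has a unique solution ([12] and [8, Proposition 3]). The two variants in [8] both reduce to PPMOM when solved exactly.

The *state* $\zeta_k$ is what the next iteration depends on: $(w_k,y_k)$ for PMOM and $w_k$ for PPMOM. Let $d_k$ be its distance from the set $S$ of states of Kuhn–Tucker points.

Let $N(R,\epsilon)$ be the least $k\ge1$ such that $d_k\le\epsilon$ for every run with $d_0\le R$. The *halving time* is

$$\tau=\sup_{R>0}N(R,R/2).$$

These quantities may be infinite. The subscripts "full" and "part" indicate the method.

The multipliers of MOM are the proximal point iterates for the dual function [12]. We define $\tau_{\rm mom}$ in the same way, with state $p_k$.

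## 3. Basic results

The first proposition is standard; compare [3].

**Proposition 1** *For either method, the distance from $\zeta_k$ to each point of $S$ is nonincreasing in $k$, and so is $|\zeta_{k+h}-\zeta_k|$ for each $h$. If $d_0\le R$, then for $n\ge1$,*

$$|\Delta\zeta_n|^2\le\frac{R^2}n,\qquad \sum_{k\ge1}|y_k|^2\le\frac{R^2}{2s},\qquad \sum_{k>n}|\Delta y_k|^2\le\frac{R^2}{2sn}. \tag{3.1}$$

**Proof.** Let $e_k=\zeta_k-\zeta'_k$ be the difference of two runs of the same method. By (2.1),

$$|e_k|^2+|\Delta e_k|^2+2s|y_k-y_k'|^2\le|e_{k-1}|^2.$$

Taking the second run to be constant, or a shift of the first, gives the monotonicity assertions. The constant run nearest to $\zeta_0$ gives $\sum_{k\ge1}(|\Delta\zeta_k|^2+2s|y_k|^2)\le R^2$, and hence the first two bounds. The shift by one gives $2s\sum_{k>n}|\Delta y_k|^2\le|\Delta\zeta_n|^2$. □

Next we show that each method follows the other while $y$ changes little.

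**Proposition 2** *Let $(w_k,y_k)$ be a run of either method with $d_0\le R$. Fix an integer $t\ge1$ and put $\Sigma_j=\sum_{k=j+1}^{j+t}|\Delta y_k|^2$.*

*(i) For every $n\ge1$ there is $j\in[n,2n-1]$ such that*

$$|y_j|^2+|y_{j+t}|^2\le\frac{2R^2}{sn},\qquad \Sigma_j\le\frac{tR^2}{sn^2}.$$

*(ii) Let $(w_k',y_k')$ be the run of the other method started at time $j\ge1$ from the state of $(w_j,y_j)$. Then*

$$|w_{j+t}-w'_{j+t}|^2\le\Sigma_j/(2s).$$

*If the given run is one of PPMOM, the left side is also at most $t\Sigma_j$.*

**Proof.** (i) By (3.1), the means of the two quantities over $n\le j<2n$ are at most half of the stated bounds. Divide each quantity by its stated bound, and choose $j$ for which the sum of the quotients is at most $1$.

(ii) If the given run is one of PPMOM, put $e_k=(w_k-w'_k,y_k-y'_k)$. Otherwise put $e_k=w_k-w_k'$. In both cases $e_j=0$, and (2.1) gives

$$\langle\Delta e_k,e_k\rangle\le|\Delta y_k|\,|y_k-y_k'|-s|y_k-y'_k|^2 .$$

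The right side is at most $|\Delta y_k|^2/(4s)$, so

$$|e_k|^2\le|e_{k-1}|^2+|\Delta y_k|^2/(2s).$$

In the first case the right side is also at most $|\Delta y_k||e_k|$, so $|e_k|\le|e_{k-1}|+|\Delta y_k|$. Summation and the Cauchy–Schwarz inequality finish the proof. □

So far only (2.1) has been used. The next two propositions use the Lagrangian.

**Proposition 3** *Let either method start from the state of a point $(z,p)$ with $F(z)<\infty$. Then*

$$\tfrac12|\zeta_t-\zeta_0|^2\le\sum_{i=1}^t\big[\ell(z,p_i)-\ell(z_i,p)\big]. \tag{3.2}$$

*Moreover, $\tau_{\rm mom}\le16\min\{\tau_{\rm full},\tau_{\rm part}\}$.*

**Proof.** Since $\ell$ is convex-concave,

$$\ell(z,p_i)-\ell(z_i,p)\ge\langle\Delta\zeta_i,\zeta_i-\zeta_0\rangle\ge\tfrac12|\zeta_i-\zeta_0|^2-\tfrac12|\zeta_{i-1}-\zeta_0|^2.$$

This proves (3.2).

Let $\ell^*$ be the optimal value and $\varphi(p)=\ell^*-\inf_z\ell(z,p)$. Suppose one of the two methods has finite halving time $\tau$. Start it from the state of $(z^*,p)$, with $z^*$ optimal. In $\tau$ steps it moves at least $\frac12{\rm dist}(p,P^*)$, so (3.2) yields

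$${\rm dist}(p,P^*)^2\le8\tau\varphi(p).$$

The proximal point iterates for $\varphi$ satisfy $\varphi(p_k)\le{\rm dist}(p_0,P^*)^2/(2k)$ [5, Theorem 2.1]. Take $k=16\tau$. □

The last estimate says that the multipliers of PMOM cannot oscillate for long unless the primal variables do so too. It is the source of the notch.

**Proposition 4** *For a run of PMOM with $d_0\le R$ and any $n\ge1$, put*

$$\Phi(h)=\sum_{j=1}^n|p_{j+h}-p_j|^2,\qquad\Psi(h)=\sum_{j=1}^n|z_{j+h}-z_j|^2.$$

*Then $\Phi(h)\le\Psi(h+1)+8hR^2$ for every $h\ge1$.*

**Proof.** Translate the Kuhn–Tucker point nearest to $\zeta_0$ to the origin, absorbing an affine function into $F$. Then

$$b=0,\qquad F\ge F(0)=0,\qquad|\zeta_k|\le R. \tag{3.3}$$

The iteration reads $\xi_k:=A^Tp_k-\Delta z_k\in\partial F(z_k)$ and $Az_k=-\Delta p_k$. Put $G_k=\langle\xi_k,z_k\rangle=-\langle\Delta\zeta_k,\zeta_k\rangle$. Convexity and telescoping give

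$$0\le F(z_k)\le G_k,\qquad\sum_{k\ge1}\big(2G_k+|\Delta\zeta_k|^2\big)\le R^2. \tag{3.4}$$

For $j,k\ge1$, the subgradient inequality gives

$$-\langle p_j,\Delta p_k\rangle-\langle\Delta z_j,z_k\rangle=\langle\xi_j,z_k\rangle\le F(z_k)-F(z_j)+G_j\le G_j+G_k.$$

In terms of squared norms, this says

$$\begin{aligned}|p_k-p_j|^2-|p_{k-1}-p_j|^2\le{}&|z_k-z_{j-1}|^2-|z_k-z_j|^2+2G_j+2G_k\\&+\big(|z_j|^2-|z_{j-1}|^2\big)+\big(|p_k|^2-|p_{k-1}|^2\big).\end{aligned}$$

Fix $i\ge1$, put $k=j+i$ and sum over $j=1,\dots,n$. The first term on the right sums to at most $\Psi(i+1)+|z_{i+1}-z_0|^2\le\Psi(i+1)+4R^2$. Each of the last four terms sums to at most $R^2$. Thus

$$\Phi(i)-\Phi(i-1)\le\Psi(i+1)-\Psi(i)+8R^2.$$

Sum over $i=1,\dots,h$ and use $\Phi(0)=0$. □

## 4. Comparison of the algorithms

### 4.1. The loss of algorithm PPMOM

**Theorem 1** *Let $R>0$ and suppose that $t=N_{\rm full}(2R,R/4)$ is finite. Then $N_{\rm part}(R,R/2)\lesssim U(t)$.*

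**Proof.** Consider a run of PPMOM with $d_0\le R$.

First let $k=17t^2$, $\hat\zeta=(w_k,y_k)$ and $\eta=(-\Delta w_k,0)\in T(\hat\zeta)$. By (3.1), $t|\eta|<R/4$. Suppose that the distance $D$ from $\hat\zeta$ to the Kuhn–Tucker set exceeds $R/2$. Start PMOM at the point $\zeta'_0$ on the segment from $\hat\zeta$ to its projection that is at distance $R/2$ from the set.

The mapping $(I+T)^{-1}$ is nonexpansive and sends $\hat\zeta+\eta$ to $\hat\zeta$. Hence

$$|\zeta'_t-\hat\zeta|\le|\zeta'_0-\hat\zeta|+t|\eta|<D-R/4.$$

So $\zeta_t'$ is farther than $R/4$ from the Kuhn–Tucker set, contrary to the definition of $t$. Therefore $d_k\le D\le R/2$, and

$$N_{\rm part}(R,R/2)\le17t^2. \tag{4.1}$$

Next put $\nu=\min\{t/\sqrt s,\sqrt t/s\}$ and $n=\lceil1/s+4\nu\rceil$. Choose $j$ by Proposition 2(i). The point $(w_j,y_j)$ is within $\sqrt3R$ of the Kuhn–Tucker set, so $t$ steps of PMOM bring it within $R/4$. By Proposition 2(ii),

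$$d_{j+t}\le\frac R4+\sqrt{\min\{t,1/s\}\,\Sigma_j}\le\frac R4+\frac{\nu R}n\le\frac R2.$$

Thus

$$N_{\rm part}(R,R/2)\lesssim t+1/s+\nu. \tag{4.2}$$

If $t\le s^{-1/2}$, the minimum in $U(t)$ is $t^2$, and we use (4.1). Otherwise that minimum is $\nu\ge1/s$, and we use (4.2). □

### 4.2. The gain of algorithm PPMOM

**Theorem 2** *Let $R>0$ and suppose that $t=N_{\rm part}(R,R/128)$ is finite. Then*

$$N_{\rm full}(R,R/2)\lesssim t+\sqrt t/s, \tag{4.3}$$

$$N_{\rm full}(R,R/2)\lesssim t^2+1/s. \tag{4.4}$$

*In particular, $N_{\rm full}(R,R/2)\lesssim V(t)$.*

**Proof.** Put $\theta=1/128$ and consider a run of PMOM with $d_0\le R$. Proposition 2, with $n=\lceil32\sqrt t/s\rceil$, provides $j<2n$ such that

$$d_{j+t}\le\theta R+\sqrt{\Sigma_j/(2s)}+|y_{j+t}|\le\theta R+R/32+R/4<R/2.$$

This proves (4.3).

For (4.4), adopt the normalization (3.3), and now put

$$H=\lceil t^2+1/s\rceil,\qquad n=50H/\theta^2.$$

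We show that the run becomes almost stationary over $H$ steps, and then that this happens only near a solution.

*Step 1: $x_k$ is usually close to $X^*$.* For $k\ge1$ let $\rho_k={\rm dist}(x_k,X^*)\le R$. Start PPMOM from $(x_k,0)$. Its multipliers have norm at most $\rho_k$, by Proposition 1 applied to the nearest point of $X^*\times\{0\}$.

If $\rho_k\ge2\theta R$, this run moves at least $\rho_k/2$ in $t$ steps. In that case (3.2), applied to $(z_k,0)$, gives

$$\frac{\rho_k^2}8\le tF(z_k)+t\rho_k|Az_k|\le tG_k+\frac{\rho_k^2}{16}+4t^2|\Delta\zeta_k|^2.$$

In all cases, therefore,

$$\rho_k^2\le4\theta^2R^2+64t^2(2G_k+|\Delta\zeta_k|^2).$$

By (3.4), the sum of $\rho_k^2$ over any $n$ distinct positive indices is at most $(4\theta^2n+64t^2)R^2$.

*Step 2: the state moves little.* Let $\pi_k$ be the projection of $\zeta_k$ onto $S$. The projection inequality and Proposition 1 give

$$|\pi_{j+h}-\pi_j|^2\le|\zeta_{j+h}-\pi_j|^2-d_{j+h}^2\le d_j^2-d_{j+h}^2.$$

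Since $S$ is a product set,

$$|x_{j+h}-x_j|^2\le3\big(\rho_j^2+\rho_{j+h}^2+d_j^2-d_{j+h}^2\big).$$

Sum over $j=1,\dots,n$, using Step 1 for $x$ and (3.1) for $y$. We obtain

$$\Psi(h)\le\big(24\theta^2n+384t^2+3h+2/s\big)R^2.$$

For $j\ge n$ and $1\le h\le H$, Propositions 1 and 4 now imply

$$n|\zeta_{j+h}-\zeta_j|^2\le\Psi(h)+\Psi(h+1)+8hR^2\le(48\theta^2n+785H)R^2.$$

By the choice of $n$,

$$|\zeta_{j+h}-\zeta_j|\le\delta:=8\theta R\qquad(j\ge n,\ 1\le h\le H). \tag{4.5}$$

*Step 3: the state is close to $S$.* By (3.1), some $j\in[n,2n-1]$ has $|y_j|\le\theta R$. Put

$$\bar\zeta=(\bar w,\bar y)=\frac1H\sum_{k=j+1}^{j+H}\zeta_k,\qquad\bar\eta=\frac{\zeta_j-\zeta_{j+H}}H.$$

Then $|\bar\zeta|\le R$. By (4.5), $|\bar\zeta-\zeta_j|\le\delta$ and $|\bar\eta|\le\delta/H$.

Let $\eta'\in T(\zeta')$, where $\zeta'=(w',y')$. Apply (2.1) to this pair and to $-\Delta\zeta_k\in T(\zeta_k)$, and average over $j<k\le j+H$. Since

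$$\sum_{k=j+1}^{j+H}\langle\Delta\zeta_k,\bar\zeta-\zeta_k\rangle\le\tfrac12|\zeta_j-\bar\zeta|^2,$$

we get

$$\langle\eta'-\bar\eta,\zeta'-\bar\zeta\rangle\ge s|y'-\bar y|^2-\frac{\delta^2}{2H}. \tag{4.6}$$

Run PPMOM from $w_0'=\bar w$ and put $e_i=w_i'-\bar w$. Use (4.6) with $\zeta'=(w_i',y_i')$ and $\eta'=(-\Delta e_i,0)$. Completing the square in $y_i'-\bar y$ and using $sH\ge1$ gives

$$|e_i|^2-|e_{i-1}|^2\le\frac{2\delta|e_i|}H+\frac{\delta^2}{2sH^2}+\frac{\delta^2}H\le\frac{2\delta|e_i|+\frac32\delta^2}H.$$

Since $t\le H$, the number $E=\max_{i\le t}|e_i|$ satisfies $E^2\le2\delta E+\frac32\delta^2$. Hence $E\le3\delta$.

The point $w'_t$ is within $\theta R$ of $X^*\times P^*$, so

$$d_j\le|y_j|+|w_j-\bar w|+E+\theta R\le34\theta R<R/2.$$

As $j<2n\lesssim t^2+1/s$, this proves (4.4). □

Both $U(t)$ and $V(t)$ are $\lesssim t+s^{-2}$. Summing Theorems 1 and 2 over dyadic radii therefore gives a consequence for sublinear convergence. For a fixed problem and $q>0$, the estimate $N(R,\epsilon)=O(\epsilon^{-q})$ holds for every $R$ for one method if and only if it does so for the other.

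## 5. Sharpness

The examples below have a nonsingular linear mapping $T$, so the quadratic programs among them satisfy the hypotheses of the convergence theorems in [8]. The lower bounds in the examples come from eigenvalues. The slowdowns thus persist asymptotically and in every norm.

**Proposition 5** *Consider an iteration $\zeta_k=(I+M)^{-1}\zeta_{k-1}$ with $S=\{0\}$.*

*(i) If $M$ has an eigenvalue $\lambda$ with $|1+\lambda|^2\le1+\epsilon$, the halving time is at least $1/\epsilon$.*

*(ii) Suppose that $Q$ is symmetric, $\frac12I\preceq Q\preceq\frac32I$, and $\langle Q\zeta,M\zeta\rangle\ge c|\zeta|^2$ for all $\zeta$, with $c>0$. Then $\|(I+M)^{-k}\|\le\sqrt3\,(1+2c/3)^{-k}$.*

*(iii) Suppose that $M$ has characteristic polynomial*

$$(\lambda^2+\omega^2)(\lambda-\Lambda)+\kappa^2\lambda,\qquad0<\kappa\le\omega,\quad\Lambda>0. \tag{5.1}$$

*Then $M$ has an eigenvalue in $(\Lambda/2,\Lambda)$, and an eigenvalue $\lambda$ with*

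$$|1+\lambda|^2\le1+2\omega^2+\kappa^2\min\{2/\Lambda,\ \Lambda/\omega^2\}.$$

**Proof.** (i) We have $\|(I+M)^{-k}\|\ge e^{-k\epsilon/2}$.

(ii) We have $\langle Q\zeta_k,\zeta_{k-1}\rangle\ge(1+2c/3)\langle Q\zeta_k,\zeta_k\rangle$. Apply the Cauchy–Schwarz inequality for the inner product defined by $Q$.

(iii) The polynomial is negative at $\Lambda/2$ and positive at $\Lambda$, so it has a root $\lambda_0$ between them. The other two roots have product $\Lambda\omega^2/\lambda_0\le2\omega^2$ and sum

$$\Lambda-\lambda_0=\frac{\kappa^2\lambda_0}{\lambda_0^2+\omega^2}\le\kappa^2\min\{2/\Lambda,\Lambda/\omega^2\}.$$

Expand $(1+\lambda_1)(1+\lambda_2)$ and take the factor of smaller modulus. □

In the three examples, $1\le t\le s^{-2}$.

**Example 1 (largest gain).** Let $\kappa^2=s/t$ and $\omega^{-2}=\min\{t^2,\sqrt t/s\}$. Consider the problem in two scalar variables

$$\text{minimize }\tfrac s2y^2\quad\text{subject to }\omega x+\kappa y=0.$$

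For PPMOM we have $y=\kappa p/s$ and $M(x,p)=(-\omega p,\ \omega x+p/t)$. Let $Q$ represent the form $x^2+p^2+2\vartheta xp$, where $\vartheta=1/(2t\omega)\le\frac12$. Then

$$\langle Qw,Mw\rangle=\frac{|w|^2}{2t}+\frac{\vartheta xp}t\ge\frac{|w|^2}{4t}.$$

For PMOM we have $M(x,y,p)=(-\omega p,\ sy-\kappa p,\ \omega x+\kappa y)$. Its characteristic polynomial is (5.1) with $\Lambda=s\le1$. Since $\kappa\le\omega$ and $\kappa^2s\le\omega^4$, Proposition 5 gives

$$\tau_{\rm part}\lesssim t,\qquad\tau_{\rm full}\gtrsim1/s+\min\{t^2,\sqrt t/s\}. \tag{5.2}$$

**Example 2 (largest loss).** Put

$$\delta=\max\{s,1/t\},\qquad\kappa^2=\frac\delta t,\qquad\omega^2=\frac{64}{\min\{t^2,t/\sqrt s,\sqrt t/s\}}.$$

Then $\omega^2=64\max\{t^{-2},\kappa\sqrt s\}$ and $\kappa\le\delta\le\omega/8$. For a large constant $K$, consider

$$\begin{array}{ll}\text{minimize}&\frac s2y^2+\frac K2\hat y^2\\ \text{subject to}&\omega x=0,\qquad\kappa x+\omega y+\sqrt{\delta K}\,\hat y=0.\end{array}$$

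The strongly convex block is $(y,\hat y)$, and the multipliers are $p$ and $q$.

The pair $(x,p)$ is an oscillator of frequency $\omega$. The proximal term on $y$ turns $(y,q)$ into a damped oscillator of the same frequency, which absorbs the energy of the first. Omitting the term destroys this resonance.

For PPMOM, elimination of $y$ and $\hat y$ gives

$$M(x,p,q)=(-\omega p-\kappa q,\ \omega x,\ \kappa x+\Lambda q),\qquad\Lambda=\omega^2/s+\delta.$$

The characteristic polynomial is (5.1), and $2\kappa^2/\Lambda\le2\kappa^2s/\omega^2\le\omega^2$. Hence $\tau_{\rm part}\ge1/(3\omega^2)$ for every $K$.

For PMOM we have $\hat y_k=(\hat y_{k-1}+\sqrt{\delta K}q_k)/(1+K)$. As $K\to\infty$, the iteration matrix therefore tends to the direct sum of $0$, acting on $\hat y$, and $(I+M_0)^{-1}$, where

$$M_0(x,y,p,q)=(-\omega p-\kappa q,\ \ sy-\omega q,\ \ \omega x,\ \ \kappa x+\omega y+\delta q).$$

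For $\zeta=(x,y,p,q)$, let $Q$ represent the form

$$|\zeta|^2+2\vartheta_1yq+2\vartheta_2(xq-yp)-2\vartheta_3xp,$$

where

$$\vartheta_1=\frac\delta{2\omega}\le\frac1{16},\qquad\vartheta_2=\frac\kappa{8\delta}\le\frac18,\qquad\vartheta_3=\frac1{16t\omega}\le\frac1{16}.$$

Then $\|Q-I\|\le\frac14$, and

$$\begin{aligned}\langle Q\zeta,M_0\zeta\rangle={}&sy^2+\delta q^2+\vartheta_1\big[\omega(y^2-q^2)+\kappa xy+(\delta+s)yq\big]\\&+\vartheta_2\big[\kappa(x^2-q^2)+\delta xq-spy\big]+\vartheta_3\big[\omega(p^2-x^2)+\kappa pq\big].\end{aligned}$$

Put $r_1=|(x,p)|$ and $r_2=|(y,q)|$. Using $s\le\delta$, $1/t\le\delta$ and $3\kappa r_1r_2\le r_1^2/(2t)+\frac92\delta r_2^2$, we find

$$\langle Q\zeta,M_0\zeta\rangle\ge\frac1{16}\Big(\frac{r_1^2}t-3\kappa r_1r_2+5\delta r_2^2\Big)\ge\frac{|\zeta|^2}{32t}.$$

By Proposition 5(ii), $\|(I+M_0)^{-k}\|\le\frac14$ for some $k\lesssim t$. Fix $K\ge s$ so large that the $k$th power of the actual iteration matrix has norm at most $\frac12$. Then

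$$\tau_{\rm full}\lesssim t,\qquad\tau_{\rm part}\gtrsim\min\{t^2,t/\sqrt s,\sqrt t/s\}. \tag{5.3}$$

We can now state the main theorem.

**Theorem 3** *Let PMOM and PPMOM be run exactly with the same constant parameter $\gamma$, and let $s=\beta\gamma$.*

*(i) For every problem (1.1) with a Kuhn–Tucker point, either both halving times are infinite, or both are finite and satisfy (1.2).*

*(ii) Let $t_1,t_2\ge1$ satisfy $t_2\le U(t_1)$ and $t_1\le V(t_2)$. Then some quadratic problem (1.1), with at most five variables and two constraints, has $\tau_{\rm full}\asymp t_1$ and $\tau_{\rm part}\asymp t_2$.*

**Proof.** (i) For every $R$,

$$N_{\rm full}(2R,R/4)\le3\tau_{\rm full},\qquad N_{\rm part}(R,R/128)\le7\tau_{\rm part}.$$

The functions $U$ and $V$ are increasing. Multiplying their argument by $c\ge1$ multiplies them by at most $c^2$. Apply Theorems 1 and 2.

(ii) We use two devices. *Padding by $a\ge1$* adds to the $x$-block an unconstrained variable $x'$ with cost $x'^2/(2a)$. It replaces each halving time by its maximum with a number of order $a$. The *trivial problem* with curvature $\sigma\ge s$ is to minimize $\frac\sigma2y^2$ subject to $x=0$. It has $\tau_{\rm part}=2$ and $\tau_{\rm full}\asymp1+1/\sigma$.

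For every $t\ge1$ there are problems with

$$\text{(a) }\ \tau_{\rm full}\lesssim t,\ \ \tau_{\rm part}\asymp U(t);\qquad\text{(b) }\ \tau_{\rm part}\lesssim t,\ \ \tau_{\rm full}\asymp V(t).$$

If $t\le s^{-2}$, pad Examples 2 and 1 by $t$, and use (5.3), (5.2) and part (i). If $t>s^{-2}$, then $U(t),V(t)\le3t$, and it suffices to pad the trivial problem with $\sigma=s$ by $t$.

Suppose $t_1\le t_2$. Since $U$ is continuous and $U(1)\le2$, some $t\in[1,t_1]$ has $U(t)\asymp t_2$. Pad the corresponding problem (a) by $t_1$.

Suppose $t_1>t_2$. If $t_1\le1/s$, pad the trivial problem with $\sigma=1/t_1$ by $t_2$. Otherwise $V(1)\le3t_1$, so some $t\in[1,t_2]$ has $V(t)\asymp t_1$. Pad the corresponding problem (b) by $t_2$. □

For $s\le1$, the largest ratios are consequently

$$\sup\frac{\tau_{\rm full}}{\tau_{\rm part}}\asymp\frac1s,\qquad\sup\frac{\tau_{\rm part}}{\tau_{\rm full}}\asymp\frac1{\sqrt s}.$$

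Example 2 with $s=t^{-2}$, together with Proposition 3, gives

$$\tau_{\rm mom}\lesssim t,\qquad\tau_{\rm full}\lesssim t,\qquad\tau_{\rm part}\gtrsim t^2.$$

Theorem 1 and estimate (4.3) hold, with the same proofs, for every maximal monotone $T$ that has a zero and satisfies (2.1). Estimate (4.4) does not.

**Example 3 (monotone inclusions).** On $\mathbb C^2=\mathbb R^4$ let

$$T(w,y)=(i\omega w+\kappa y,\ sy-\kappa w),\qquad\kappa^2=s/t,\quad\omega^2=s/\sqrt t.$$

This mapping satisfies (2.1), and $\kappa,s\le\omega$. The partial iteration is $w_k=w_{k-1}/(1+1/t+i\omega)$, so $\tau_{\rm part}\le\lceil t\rceil$.

The trace of $T$ is $s+i\omega$, so some eigenvalue has ${\rm Im}\,\lambda\ge\omega/2$. Its eigenvector satisfies $|y|=\kappa|w|/|s-\lambda|\le2\kappa|w|/\omega$. Therefore

$${\rm Re}\,\lambda=\frac{s|y|^2}{|w|^2+|y|^2}\le4\omega^2,\qquad|\lambda|\le\|T\|\le2\omega.$$

By Proposition 5(i), $\tau_{\rm full}\ge\sqrt t/(12s)$. At $t=s^{-1/2}$ this is of order $s^{-5/4}$, whereas (4.4) allows a convex program only order $s^{-1}$.

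## 6. Application to traffic assignment problems

The quadratic slowdown also occurs in the model of [8, Section 7]. There $f$ is the indicator function of the feasible commodity flows, $y$ is their sum, and $g_j'(y_j)$ is the travel time on arc $j$.

Take the four-node network with arcs $12,13,23,24,34$. Send two units from node 1 to node 3, and two units from node 2 to node 4. For $0<\gamma\le\frac12$, let the travel times be $h_jy_j+c_j$, with the following data.

| arc $j$ | 13 | 12 | 23 | 24 | 34 |
|---|---|---|---|---|---|
| $h_j$ | $1/\gamma$ | $\gamma$ | $\gamma$ | $1$ | $1$ |
| $c_j$ | $0$ | $1/\gamma-3\gamma$ | $0$ | $2\gamma$ | $0$ |

Each commodity has two routes, and the unique equilibrium puts one unit on each.

**Theorem 4** *Run both methods exactly on this problem with parameter $\gamma$. Near the equilibrium both iterations are affine. There are constants $c,C>0$ such that, for all small $\gamma$, the spectral radius is at most $1-c\gamma$ for PMOM and at least $1-C\gamma^2$ for PPMOM.*

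**Proof.** The feasible set of commodity $k$ is a segment centered at its equilibrium flow, with unit direction $v_k$. In terms of the arc unit vectors $e_j$,

$$v_1=(e_{13}-e_{12}-e_{23})/\sqrt3,\qquad v_2=(e_{24}-e_{23}-e_{34})/\sqrt3.$$

By Proposition 1, runs that start near the equilibrium stay away from the endpoints. Components of the starting flows orthogonal to the segments vanish in one step.

Let $\xi\in\mathbb R^2$ give the coordinates along the segments, and measure all variables from equilibrium. Put $B=(v_1,v_2)$ and $D={\rm diag}(h_j)$. The iteration matrices are $(I+\gamma M)^{-1}$, with

$$M_{\rm full}(\xi,y,p)=(-B^Tp,\ Dy+p,\ B\xi-y),\qquad M_{\rm part}(\xi,p)=(-B^Tp,\ B\xi+D^{-1}p).$$

The function $\gamma^2\det(\lambda I-M_{\rm part})$ is a polynomial in $(\lambda,\gamma)$. At $\gamma=0$ it equals

$$(\lambda^2+\tfrac13)(\lambda-1)(\lambda^2-\lambda+\tfrac23).$$

The root $i/\sqrt3$ is simple, so $M_{\rm part}$ has an eigenvalue $\lambda=i/\sqrt3+O(\gamma)$. For this eigenvalue, $|1+\gamma\lambda|=1+O(\gamma^2)$.

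It remains to show that the real parts of the eigenvalues of $M_{\rm full}$ stay away from zero as $\gamma\to0$. For a unit eigenvector, ${\rm Re}\,\lambda=\sum_jh_j|y_j|^2$. The imaginary part is bounded by the norm of the skew part of $M_{\rm full}$, which does not depend on $\gamma$.

If the claim failed, a limit would give a unit vector and an imaginary $\lambda$ such that $y_{13}=y_{24}=y_{34}=0$, $p_{24}=p_{34}=0$ and

$$\lambda\xi=-B^Tp,\qquad\lambda p=B\xi-y,\qquad p_j=\lambda y_j\quad(j=12,23).$$

Row 24 of the middle equation gives $\xi_2=0$, and the first equation then gives $p_{23}=0$. Row 23 gives $y_{23}=-\xi_1/\sqrt3$, so $\lambda\xi_1=0$. Row 13 reads $\lambda p_{13}=\xi_1/\sqrt3$. Hence $\xi_1=0$, whether or not $\lambda=0$.

It follows that $y_{23}=0$, $\lambda p_{13}=0$ and $p_{12}=p_{13}$. Finally, row 12 gives $y_{12}=-\lambda p_{12}=0$, so $p_{12}=p_{13}=0$. The whole vector vanishes, a contradiction. □

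Here $s=\gamma^2$, so these local rates correspond to the vertex $(\frac12,1)$ of the heptagon.

## 7. Concluding remarks

Omitting the proximal term on a strongly convex block changes the halving time by at most a constant factor when $\beta\gamma\ge1$, or when either halving time exceeds $(\beta\gamma)^{-2}$. Otherwise it can help or hurt, to the extent described by Theorem 3.

These results count outer iterations with a common constant parameter, in the worst case over starting points. They do not compare the cost of the subproblems, and the constants have not been optimized. Under the approximation criteria of [8], the states of PPMOM stay within the sum of the tolerances of the exact run, by nonexpansiveness and [8, Propositions 4 and 5].

Convergence of partial and semidefinite proximal iterations is studied in [1, 2, 6, 8]. The closest rate results are those of Valkonen [13] and of Li, Rockafellar and Sun [9], who prove linear convergence under subregularity assumptions. For the full method such results go back to Rockafellar [12] and Luque [10], and (4.1) is essentially their error-bound argument. An error bound with modulus $L\ge\gamma$ leaves the halving time anywhere between the orders $L/\gamma$ and $(L/\gamma)^2$. For the remaining estimates we therefore compared the runs directly. We know of no earlier sharp comparison of the two methods on the same problem.

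Several ideas are borrowed. Comparing two evolutions through their dissipation, as in Proposition 2, is familiar from stabilization theory [7]. Inequality (4.6) is the usual ergodic estimate for monotone mappings; see [11]. Example 2 imitates the tuned vibration absorber [4], and its Lyapunov function with cross terms is of the kind used in hypocoercivity [14].
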